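# What does a short string cost? The approval score attainable when a ballot-length restriction never binds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ of $m$ candidates are to be elected by approval ballots. A limit of $R$ approvals per ballot is *non-constraining* if a fully informed voter always has a best response within the limit. Lee showed that under the standard AV-rule the limit $R=k$ is non-constraining and that smaller limits need not be. We ask how far a rule must depart from the AV-rule for a smaller limit to become non-constraining for every voter.

We consider deterministic rules and measure the fraction of the maximum approval score, on the submitted ballots, that a rule guarantees up to an additive error $o(n)$, where $n$ is the number of voters. For every fixed $m\ge k(k+1)$ and $1\le R\le k$, the best possible fraction is exactly
$$1-\max_{j\in\{1,\dots,k+1\}}\frac{(j-R)(k+1-j)}{jk},$$
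which is within $1/k$ of $2\sqrt{R/k}-R/k$. Under either of Lee's monotonicity properties it is exactly $R/k$.

The optimal rule is anonymous. For $R=1$ and $n$ sufficiently large in terms of $m$, it also satisfies the proportionality axiom EJR+, although every voter always has a best response naming at most one candidate.

## 1 Introduction

Many committee elections cap the number of candidates that a voter may approve. Responding to an observation of Laslier and Van der Straeten [2] that such caps lack a theoretical basis, Lee [1] proposed a test: a cap is harmless if it never deprives a voter of all her best responses. The AV-rule, which elects the $k$ most approved candidates, passes this test with a cap of $k$. More precisely, a voter whose utility depends on her $j^*$ favourite winners never needs more than $j^*$ approvals, and she may need all of them.

That analysis starts from the rule and derives the cap. In this paper we start from the cap. Call a rule *$R$-short* if a cap of $R$ passes the test for every voter. How much approval score must an $R$-short rule give up?

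There is an obvious $R$-short rule: fix $k-R$ winners in advance and fill the other seats by the AV-rule. It secures a fraction $R/k$ of the maximum score. Within Lee's monotone classes this cannot be improved. Outside them, roughly $2\sqrt{R/k}-R/k$ is attainable in large electorates. Thus a cap of a quarter of the seats can be made harmless while keeping about three quarters of the maximum score.

**Contributions.** All rules are deterministic and voters have complete information. The first three results concern fixed $m\ge k(k+1)$ and allow an additive error $o(n)$.

1. We determine the exact optimal guarantee of $R$-short rules (Corollary 2). The upper bound assumes no further axioms, and an anonymous rule attains it.
2. We extend Lee's threshold beyond monotone rules. Some rule asymptotically matches the score of the AV-rule and makes the cap harmless for all voters with $j^*\le J$ if and only if $R\ge J$ (Corollary 1).
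3. Under either relative rank monotonicity or monotonic robustness, the optimal guarantee is $R/k$ (Theorem 2).
4. For $R=1$ and $n$ sufficiently large in terms of $m$, our optimal rule satisfies EJR+ (Corollary 3).

The additive error of our main rule is independent of $n$ but exponential in $m$. When at least $km(mn+1)$ distinct ballots have length below $R$, a second construction reduces the error to $O(k^4\log m)$ (Theorem 4). Both constructions use modular arithmetic on ballots. They establish what is possible and are not proposals for practical use.

**Outline and structure.** Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the upper bounds, and Section 5 constructs rules attaining the general bound. Two longer proofs appear in the appendix.

## 2 Related literature

The closest work is Lee [1], from which we take the voter model, the notion of a constraining restriction and the two monotonicity properties. Venema-Los, Christoff and Grossi [3] study limited voting, and Bentert and Skowron [4] study truncated rankings. Those papers evaluate outcomes computed from ballots that have been cut short. Our rules accept ballots of every length, and we require that no voter ever gains by using a long one.

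Our performance measure is an asymptotic version of the AV-guarantee of Lackner and Skowron [5]. They show that the Chamberlin–Courant rule has guarantee $1/k$. With a fixed tie-breaking order on committees that rule is $1$-short, since a voter may keep one approved winner, if she has one, and delete her other approvals. They also place the guarantee of Proportional Approval Voting (PAV) between $1/(2+\sqrt k)$ and $2/\lfloor\sqrt k\rfloor-1/k$. Skowron [6] gives bounds for other Thiele rules, and Brill and Peters [7] and Baychkov [8] give stronger guarantees for proportional rules.

Lemma 3 below is a swap estimate of the kind used in [5, 6], and Corollary 3 uses the swap argument of Aziz et al. [9]. We claim no novelty for that technique. It does not by itself answer our question, because PAV is not $R$-short for any $R<k$ once $m$ is large (Remark 2). The new ingredients are the bounds over all $R$-short rules and the construction of rules meeting them.

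Our first construction limits the number of changes that one ballot can trigger. This was suggested by the simplex labellings of Mirzakhani and Vondrák [10], since sharpened by Papaz and Jojić [11]. We obtain the effect from staggered grids, a familiar device in approximation algorithms [12]. The second construction uses noisy maximisation, as in differential privacy [13], and fixes the noise by a union bound, as in Adleman [14].

## 3 Model

### 3.1 Voters, candidates and preferences

Let $C$ be a set of $m$ candidates and $N=\{1,\dots,n\}$ a set of voters. Fix integers $1\le R\le k<m$. A *committee* is a $k$-subset of $C$. A *ballot* is any subset of $C$, and the empty ballot represents abstention. A *profile* is a list $A=(A_1,\dots,A_n)$ of ballots.

We write $S(c,A)$ for the set of voters approving $c$, called the *supporters* of $c$. The approval score of a committee and its maximum are
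$$s(W,A)=\sum_{c\in W}|S(c,A)|=\sum_{i\in N}|A_i\cap W|,\qquad \operatorname{opt}(A)=\max_W s(W,A).$$

As in [1], voter $i$ has an injective utility function $u_i:C\to\mathbb R$ and nonnegative weights $\lambda^{(i)}_1,\dots,\lambda^{(i)}_k$, not all zero. If $W=\{c_1,\dots,c_k\}$ is listed from her best member to her worst, her utility is
$$U_i(W)=\sum_{j=1}^k\lambda^{(i)}_ju_i(c_j).$$
Her *set-extension value* $j^*$ is the index of her last positive weight.

### 3.2 Multi-winner voting rules

A *rule* $F$ assigns one committee to each profile, for every $n$ unless stated otherwise. It is *anonymous* if it is invariant under permutations of the voters. A *best response* of voter $i$ to the other ballots $A_{-i}$ is a ballot $B$ maximising $U_i(F(B,A_{-i}))$.

**Definition 1** [Short rules]. Let $1\le J\le k$. A rule is *$(R,J)$-short* if, for every voter $i$, every utility with $j^*\le J$ and every $A_{-i}$, some best response has length at most $R$. It is *$R$-short* if it is $(R,k)$-short.

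In the language of [1], a rule is $R$-short when the $R$ ballot-length restriction is constraining for no voter. By [1, Lemma 2], the AV-rule with lexicographic tie-breaking is $(R,J)$-short whenever $R\ge J$.

The following lemma lets us dispense with utilities.

**Lemma 1.**

(i) *Let $F$ be $(R,J)$-short. For every profile $A$, voter $i$ and $J$-subset $Y\subseteq F(A)$, there is a ballot $B$ with $|B|\le R$ and $Y\subseteq F(B,A_{-i})$.*

(ii) *A rule $F$ is $R$-short if and only if, for every $A$ and $i$, there is a ballot $B$ with $|B|\le R$ and $F(B,A_{-i})=F(A)$.*

*Proof.* For (i), let voter $i$ rank $Y$ above all other candidates, with weight one on her first $J$ positions and zero on the rest. Her favourite committees are exactly those containing $Y$. The ballot $A_i$ elects such a committee, so every best response does.

Taking $J=k$ gives one direction of (ii). For the other, apply the stated condition to a profile in which $A_i$ is a best response. ∎

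**Definition 2** [Guarantee]. Fix $m$ and $k$. A rule $F$ *guarantees* $\gamma\in[0,1]$ if there is a function $E(n)=o(n)$ such that every $n$-voter profile satisfies
$$s(F(A),A)\ge\gamma\operatorname{opt}(A)-E(n).$$

If nobody abstains then $\operatorname{opt}(A)\ge nk/m$, so the error is negligible as $n$ grows. Our bounds are expressed through
$$\Lambda(J,R)=\max_{j\in\{1,\dots,J+1\}}\frac{(j-R)(J+1-j)}{j},\qquad \alpha(k,R)=1-\frac{\Lambda(k,R)}k .$$
Expanding gives $k\,\alpha(k,R)=\min_j\big(j+R(k+1)/j\big)-R-1$. The minimum lies between $2\sqrt{R(k+1)}$ and $2\sqrt{R(k+1)}+1$. Hence $\alpha(k,R)$ is within $1/k$ of $2\sqrt{R/k}-R/k$.

**Remark 1.** Under an $R$-short rule, imposing the cap does not change any voter's shortest best responses. The lazy equilibria of [1], in which everyone casts a shortest best response, are therefore the same with and without the cap. Definition 2, however, concerns submitted ballots and makes no claim about equilibrium welfare.

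Finally, we recall the two properties on which the analysis in [1] rests.

**Definition 3** [Monotonicity properties]. A rule is *relative rank monotone* if a winner remains a winner whenever its number of approvals does not fall and no other candidate's number of approvals rises. It is *monotonically robust* if $F(A')\subseteq F(A)\cup\{c\}$ whenever $A'$ is obtained from $A$ by adding one approval for $c$.

The first property implies the second: apply it to each member of $F(A')\setminus\{c\}$ when passing from $A'$ back to $A$.

## 4 The cost of a non-constraining ballot-length restriction

### 4.1 Arbitrary rules

Shortness concerns one voter at a time, but Lemma 1 can be applied repeatedly. We find a group of voters that the outcome serves poorly, and then shorten everyone else's ballot while keeping the same winners. In the resulting profile the group is still poorly served, and the other voters contribute too few approvals to compensate.

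**Theorem 1.** *Let $1\le J\le k$ and $m\ge k(J+1)$. If an $(R,J)$-short rule guarantees $\gamma$, then $\gamma\le 1-\Lambda(J,R)/k$.*

*Proof.* Fix $j\in\{1,\dots,J+1\}$ and disjoint $k$-sets $P_1,\dots,P_{J+1}\subseteq C$. Let $n$ be a multiple of $\binom{J+1}{j}$. Form a profile $A$ by dividing the voters equally among the ballots that are unions of $j$ of these sets.

Choose a $J$-subset $Y\subseteq F(A)$. It is disjoint from some $P_p$. Let $G$ be the set of voters approving $P_p$, and put $g=|G|=nj/(J+1)$. Each candidate outside $P_p$ is approved by at most $g(j-1)/J$ members of $G$. Thus $G$ gives at most $g(j-1)$ approvals to $Y$.

Apply Lemma 1(i) to each voter outside $G$ in turn. This gives a profile $A'$ with $Y\subseteq F(A')$, in which the ballots of $G$ are unchanged and all others have length at most $R$. Since $n-g=g(J+1-j)/j$,
$$s(F(A'),A')\le g(j-1)+g(k-J)+R(n-g)=g\left(k-\frac{(j-R)(J+1-j)}j\right).$$
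On the other hand, $\operatorname{opt}(A')\ge s(P_p,A')\ge kg$. Divide by $kg$, let $n\to\infty$, and choose the best $j$. ∎

It follows that Lee's threshold cannot be lowered by changing the AV-rule only in close elections, however the change is made.

**Corollary 1.** *Let $1\le J\le k$ and $m\ge k(J+1)$. An $(R,J)$-short rule guaranteeing $1$ exists if and only if $R\ge J$.*

*Proof.* If $R\ge J$, use the AV-rule. If $R<J$, taking $j=J$ shows that $\Lambda(J,R)>0$. ∎

### 4.2 Monotone rules

For monotone rules the cost is higher. Roughly speaking, once the losers' supporters are fixed, each winner has a separate requirement to meet. Shortness then allows an abstaining voter to matter for at most $R$ winners, and so the rule must ignore some large groups. The proof is in the appendix.

**Theorem 2.** *Let $m\ge k(k+1)$. The largest fraction guaranteed by a monotonically robust $R$-short rule is $R/k$. The same holds for relative rank monotone $R$-short rules.*

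## 5 Optimal rules: divisible and indivisible voters

We now show that Theorem 1 is tight for $J=k$. We first allow a voter to be divided among several short ballots, and then remove this freedom. Throughout, $\alpha=\alpha(k,R)$.

### 5.1 Divisible voters and swap-optimal committees

A *fractional profile* is a nonnegative real vector $y=(y_B)_{B\subseteq C}$, with mass $|y|=\sum_By_B$. We put $s(W,y)=\sum_By_B|B\cap W|$ and write $e_B$ for the unit vector of ballot $B$. An ordinary profile gives such a vector by counting its ballots.

Suppose that a ballot naming $\ell\ge R$ winners is cut at random to $R$ of them. Each survives with probability $R/\ell$. This suggests the Thiele score
$$H(W,y)=\sum_By_B\sum_{\ell=1}^{|B\cap W|}w_\ell,\qquad w_\ell=\min\{1,R/\ell\}.$$
It is the PAV score when $R=1$ and the approval score when $R=k$. For convenience set $w_0=1$.

**Definition 4** [Swap-optimality]. A committee $W$ is *swap-optimal* at $y$ if replacing one of its members by an unelected candidate never increases $H(\cdot,y)$.

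Explicitly, for all $d\in W$ and $c\notin W$ we require
$$\sum_By_B\,\delta_{d,c}(B)\ge0,\qquad
\delta_{d,c}(B)=\begin{cases}w_\ell&d\in B,\ c\notin B,\\-w_{\ell+1}&d\notin B,\ c\in B,\\0&\text{otherwise,}\end{cases}\tag{1}$$
where $\ell=|B\cap W|$. Every maximiser of $H(\cdot,y)$ is swap-optimal.

The first lemma says that divisible voters can always shorten their ballots.

**Lemma 2.** *Let $W$ be swap-optimal at $z+v$, where $z,v\ge0$. Then $W$ is swap-optimal at $z+v'$ for some $v'\ge 0$ that has mass $|v|$ and is supported on the $R$-subsets of $W$.*

*Proof.* Given a ballot $B$ with $\ell=|B\cap W|$, define a random $R$-subset $B'$ of $W$. If $\ell\ge R$, choose it uniformly among the $R$-subsets of $B\cap W$. Otherwise take a fixed one containing $B\cap W$.

Let $d\in W$ and $c\notin W$. Since $w_R=1$, we have $\mathbb E\,\delta_{d,c}(B')=\Pr[d\in B']$. If $d\in B$, this equals $w_\ell\ge\delta_{d,c}(B)$. If $d\notin B$, it is at least $0\ge\delta_{d,c}(B)$. Redistributing each mass $v_B$ according to the law of $B'$ therefore preserves (1). ∎

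The second lemma shows that swap-optimal committees meet the bound of Theorem 1.

**Lemma 3.** *If $W$ is swap-optimal at $y$, then $s(W,y)\ge\alpha\, s(W',y)$ for every committee $W'$.*

*Proof.* Since $\alpha\le1$, we may assume $t=|W'\setminus W|\ge1$. For a ballot $B$, let $a$, $p$ and $q$ count its members in $W\cap W'$, $W\setminus W'$ and $W'\setminus W$, respectively. Put $\ell=a+p$ and
$$D(B)=\frac1t\sum_{d\in W\setminus W'}\ \sum_{c\in W'\setminus W}\delta_{d,c}(B)=\frac{p(t-q)w_\ell-q(t-p)w_{\ell+1}}t .$$
By (1), $\sum_By_BD(B)\ge0$. It therefore suffices to prove
$$\ell-\alpha(a+q)\ge D(B).\tag{2}$$
For fixed $a$ and $p$, both sides are affine in $q\in[0,t]$, so we check the endpoints.

At $q=0$, inequality (2) reads $(1-\alpha)a+p\ge pw_\ell$, which holds.

At $q=t$, put $r=a+t\in[1,k]$. Then (2) reads $\ell+(r-\ell)w_{\ell+1}\ge\alpha r$. We have
$$\frac{\ell+(r-\ell)w_{\ell+1}}r=w_{\ell+1}+\frac{\ell(1-w_{\ell+1})}r\ \ge\ 1-\frac{(1-w_{\ell+1})(k-\ell)}k .$$
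Set $j=\ell+1$. The last numerator is $0$ if $j\le R$ and is $(j-R)(k+1-j)/j$ otherwise. In both cases it is at most $\Lambda(k,R)$, as required. ∎

### 5.2 Indivisible voters

Two obstacles remain. A real voter must cast a single ballot, and the rule must continue to select the same committee when several are acceptable.

We round the ballot counts on a different grid for each committee, so that withdrawing a long ballot creates at most one new rival. Priority among committees is determined by the singleton and empty ballots, in such a way that one singleton defeats that rival. Once the winning committee's priority is secure, Lemma 2 supplies the voter's ballot.

**Theorem 3** [The 'short string' theorem]. *Let $1\le R\le k<m$ and $K=2^{m+1}\binom mk$. There is an anonymous $R$-short rule $F$ such that, for every profile $A$ with count vector $x$, the committee $F(A)$ is swap-optimal at $x+v$ for some $v\ge0$ of mass $K$. In particular,*
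$$s(F(A),A)\ge\alpha(k,R)\operatorname{opt}(A)-kK .$$

*Proof.* The last assertion follows from the first, Lemma 3 and $s(F(A),v)\le kK$. To construct the rule, fix $n$, put $T=\binom mk\ge2$, and give the committees distinct numbers $\nu(W)\in\{0,\dots,T-1\}$.

*Eligibility.* Let $x$ be a nonnegative integer vector indexed by ballots. For a committee $W$, let $x^W_B$ be the least integer that is at least $x_B$ and is

- congruent to $\nu(W)$ modulo $T$, if $|B|\ne1$;
- odd, if $B=\{c\}$ with $c\in W$;
- even, if $B=\{c\}$ with $c\notin W$.

The map $x\mapsto x^W$ is monotone and increases each coordinate by less than $T$. Moreover,
$$(x+e_B)^W\le x^W+Te_B,\qquad\text{and}\qquad (x+e_B)^W=x^W\ \text{ if }x^W_B\ne x_B.\tag{3}$$

Call $W$ *eligible* at $x$ if it is swap-optimal at some $y\ge x^W$ of mass $n+K$. Let $\mathcal E(x)$ be the set of eligible committees. Increasing $x$ can only shrink this set. If $|x|=n$, the set is nonempty: adding $2T$ to every coordinate gives a vector $y$ of mass $n+K$ that dominates every $x^W$, and any maximiser of $H(\cdot,y)$ is eligible.

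*Priority.* Let $Z(x)=\{c:x_{\{c\}}\text{ is odd}\}$, and let $V(x)$ be the committee whose number is congruent to $x_\emptyset$ modulo $T$. Read the candidates outside $V(x)$ first and those inside it last, using a fixed order within each part.

Say that $W$ *agrees* at $c$ if $c$ belongs to both or neither of $W$ and $Z(x)$. Of two distinct committees $W$ and $W'$, exactly one agrees at the first candidate read in $W\triangle W'$, and that committee *precedes* the other. This is the lexicographic order on the indicator vectors of the sets $W\triangle Z(x)$, so it is a linear order.

The rule $F$ elects the first eligible committee in this order. It is anonymous and has the required swap-optimality property.

*Shortness.* Let $W=F(A)$ and $|A_i|>R$, and put $z=x-e_{A_i}$. By Lemma 1(ii), it suffices to find $B$ with $|B|\le R$ such that $W$ is elected at $z+e_B$.

Since $|A_i|\ge2$, the vectors $x$ and $z$ have the same sets $Z$ and $V$, and hence the same priority order. By (3), they also have the same rounding for every committee except the one whose number is congruent to $z_{A_i}$. Thus $W\in\mathcal E(z)$, and at most one member of $\mathcal E(z)$ precedes $W$.

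*Case 1: $Z\ne W$.* If some $W'\in\mathcal E(z)$ precedes $W$, let $c$ be the first candidate read in $W\triangle W'$. Then $c\in W\triangle Z$. If there is no such $W'$, choose any $c\in W\triangle Z$. Take $B=\{c\}$.

The count $z_{\{c\}}$ has the wrong parity for $W$, so (3) gives $W\in\mathcal E(z+e_B)\subseteq\mathcal E(z)$. The reading order is unchanged, and $W$ now agrees at $c$ as well as everywhere it agreed before. Hence it precedes every other member of $\mathcal E(z)$ and is elected.

*Case 2: $Z=W$ and $V\ne W$.* Take $B=\emptyset$. Since $z_\emptyset\not\equiv\nu(W)\pmod T$, the committee $W$ remains eligible by (3). It agrees at every candidate, so it comes first under any reading order.

*Case 3: $Z=V=W$.* By eligibility, $W$ is swap-optimal at $z^W+v$ for some $v\ge0$ with
$$|v|=n+K-|z^W|\ge K-2^mT=2^mT.$$
By Lemma 2 we may assume that $v$ is supported on the $R$-subsets of $W$. One of them, say $B$, has $v_B\ge T$. By (3), $(z+e_B)^W\le z^W+v$, so $W$ remains eligible.

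As $B$ is a nonempty subset of $W$, we have $V(z+e_B)=W$ and $Z(z+e_B)\subseteq W$. Any other committee $W'$ contains a candidate outside $W$. The first candidate read in $W\triangle W'$ therefore lies outside $W$, and $W$ agrees there. So $W$ is elected. ∎

Theorem 3 and the case $J=k$ of Theorem 1 answer our question.

**Corollary 2.** *Let $m\ge k(k+1)$. The largest fraction guaranteed by an $R$-short rule is exactly $\alpha(k,R)$, and an anonymous rule attains it.*

**Example 1** [Seven seats]. The Zurich election discussed in [1] has $k=7$. For seven seats and $m\ge56$, the optimal guarantees are as follows.

| $R$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Monotonically robust rules | 1/7 | 2/7 | 3/7 | 4/7 | 5/7 | 6/7 | 1 |
| All rules | 11/21 | 5/7 | 29/35 | 19/21 | 20/21 | 48/49 | 1 |

The next corollary concerns one vote per person. A committee $W$ satisfies *EJR+* [15] if there are no integer $r\ge1$, candidate $c\notin W$ and group of at least $rn/k$ supporters of $c$ who each approve fewer than $r$ members of $W$. This axiom can oblige a rule to elect many candidates from one voter's ballot. Even so, no voter needs a second approval.

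**Corollary 3.** *For $R=1$ and $n>kK$, the rule of Theorem 3 always elects a committee satisfying EJR+.*

*Proof.* Let $W=F(A)$ be swap-optimal at $y\ge x$, where $|y|=n+K$, and let $c\notin W$. The sum $\sum_{d\in W}\delta_{d,c}(B)$ is at most $1$ if $c\notin B$. It equals $1-(k+1)/(|B\cap W|+1)$ if $c\in B$. Summing (1) over $d$ gives
$$\sum_{B\ni c}\frac{y_B}{|B\cap W|+1}\le\frac{n+K}{k+1}<\frac nk .$$
A group violating EJR+ with $c$ would contribute at least $n/k$ to the left side. ∎

**Remark 2.** Some additive error is unavoidable. Fix $R<k$ and let all voters but one abstain. Under an $R$-short rule the remaining voter can produce $O(m^R)$ outcomes. Each outcome meets $O(m^{k-R-1})$ of the $k$-sets in more than $R$ candidates. For large $m$, some $k$-set therefore meets every attainable outcome in at most $R$ candidates. When she submits it, the rule obtains at most $R/k$ of the maximum score. In particular, PAV is not $R$-short for such $m$.

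The error can nevertheless be made much smaller when short ballots are plentiful. A single ballot can then tell the rule which of many perturbations of $H$ to use, and the grids become unnecessary. The proof is in the appendix.

**Theorem 4.** *Suppose that $\sum_{r=0}^{R-1}\binom mr\ge km(mn+1)$. For this number $n$ of voters, there is an anonymous $R$-short rule satisfying*
$$s(F(A),A)\ge\alpha(k,R)\operatorname{opt}(A)-8k^3\ln\!\Big(4\tbinom mk\Big)-2k$$
*on every profile.*

For given $n$ and $4\le R\le k$, the hypothesis holds for all sufficiently large $m$.

## 6 Conclusion

A ballot-length restriction below the committee size can be made non-constraining by changing the rule. For fixed $m\ge k(k+1)$ and large electorates, the best fraction of the maximum approval score that can then be guaranteed is $\alpha(k,R)$. Requiring either of Lee's monotonicity properties lowers it to $R/k$.

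Several questions remain. We have not determined the optimum for fewer candidates, or for $(R,J)$-short rules with $R<J<k$ in general. We do not know whether a polynomial additive error is possible when $R=1$. It would also be interesting to know whether $\alpha(k,R)$ is attainable under the weaker requirement that an additional approval never unseats the candidate who receives it.

## Appendix

### Proof of Theorem 2

*Attainment.* Fix a set $D$ of $k-R$ candidates. Elect $D$ together with the $R$ most approved candidates outside it, breaking ties lexicographically. This rule is relative rank monotone, and hence monotonically robust. Replacing $A_i$ by $A_i\cap(F(A)\setminus D)$ preserves the outcome, so the rule is $R$-short. It elects the $R$ most approved candidates overall, so it guarantees $R/k$.

*Upper bound.* It suffices to treat a monotonically robust $R$-short rule $F$. Changing one approval at a time gives two facts.

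- **(M1)** Enlarging a winner's set of supporters does not change the outcome.
- **(M2)** A winner remains a winner when other candidates' sets of supporters shrink.

Let $n$ be large and put $g=\lfloor n/(k^{k+1}+1)\rfloor$. We will find a profile $A$ with
$$\operatorname{opt}(A)\ge kg\qquad\text{and}\qquad s(F(A),A)\le\tfrac Rk\operatorname{opt}(A).\tag{4}$$
Since $g$ grows linearly in $n$, this proves the bound.

Let $W_0$ be the outcome when all $n$ voters abstain. By (M2), a candidate outside $W_0$ never wins without supporters. Choose disjoint $k$-sets $X_1,\dots,X_k\subseteq C\setminus W_0$ and a set $G$ of $g$ voters. Let $A^p$ be the profile in which the voters in $G$ submit $X_p$ and everyone else abstains. If $|F(A^p)\cap X_p|\le R$ for some $p$, then $A^p$ satisfies (4). Assume therefore that $|F(A^p)\cap X_p|>R$ for every $p$.

Fix $p$ and write $W=F(A^p)$. Let $\mathcal A$ be the set of profiles in which every candidate outside $W$ has the same supporters as in $A^p$. For $d\in W$ and $S\subseteq N$, consider the profile in $\mathcal A$ where $d$ has supporters $S$ and everyone approves the other members of $W$. Let $\mathcal U^p_d$ be the family of sets $S$ for which $d$ wins there. It is closed under supersets by (M1). For $A\in\mathcal A$,
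$$F(A)=W\iff S(d,A)\in\mathcal U^p_d\ \text{ for all }d\in W.\tag{5}$$
The forward implication follows from (M1), and the reverse from (M2). Taking $A=A^p$ shows that each $\mathcal U^p_d$ is nonempty and so contains $N$.

Say that a voter *matters* for $d$ if she belongs to an inclusion-minimal member of $\mathcal U^p_d$. We claim that a voter $i\notin G$ matters for at most $R$ members of $W$. Otherwise, choose $A\in\mathcal A$ in which $R+1$ members of $W$ have minimal supporter sets containing $i$, and everyone approves the other members. By (5), $F(A)=W$. By Lemma 1(ii), voter $i$ can elect $W$ with a ballot $B$ of length at most $R$, and by (M2) we may take $B\subseteq W$. Since $i\notin G$, we have $(B,A_{-i})\in\mathcal A$. But $B$ omits one of the $R+1$ candidates, contradicting (5) and minimality.

Thus, for every $i\notin G$ and every $p$, there is a candidate in $F(A^p)\cap X_p$ for whom $i$ does not matter. There are at most $k^k$ ways to choose one candidate from each $X_p$, and $n-g\ge k^{k+1}g$. Hence some set $Q\subseteq N\setminus G$ of $kg$ voters shares the same choices $d_1,\dots,d_k$.

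We have $Q\notin\mathcal U^p_{d_p}$. Indeed, a minimal member of this family contained in $Q$ would have to be empty, whereas $d_p\notin W_0$.

Obtain $\hat A^p$ from $A^p$ by changing the supporters of $d_p$ from $G$ to $Q$. Then $d_p$ loses at $\hat A^p$. If it won, enlarging its supporters to $G\cup Q$ in both profiles would give $F(\hat A^p)=F(A^p)$ by (M1), contrary to (5).

Finally, let the voters in $G$ submit $\bigcup_p(X_p\setminus\{d_p\})$, let those in $Q$ submit $\{d_1,\dots,d_k\}$, and let everyone else abstain. By (M2) and comparison with $\hat A^p$, no $d_p$ is elected. The outcome has score at most $kg$, while the maximum is at least $k^2g$. This profile satisfies (4). ∎

### Proof of Theorem 4

Put $T=\binom mk$, $\eta=8k^2\ln(4T)$ and $K'=k(\eta+2)/R$, and note that $K'\ge k$. Call $W$ *acceptable* at a profile with count vector $x$ if it is swap-optimal at $x+v$ for some $v\ge0$ of mass $K'$. By Lemma 2 we may take $v$ to be supported on the $R$-subsets of $W$, so that $s(W,v)=k(\eta+2)$. By Lemma 3, it suffices to construct an anonymous $R$-short rule that always elects an acceptable committee.

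*Perturbed rules.* A *table* $\xi$ assigns a number in $[0,\eta]$ to each committee. Let $F_\xi(A)$ maximise $H(W,x)+\xi(W)$, with a fixed tie-breaking order.

The committee $F_\xi(A)$ is acceptable at $A$ and at every profile differing from $A$ in one ballot. Indeed, its sums in (1) are at least $-\eta$ at $A$, and at least $-\eta-2$ after one change. Spreading mass $K'$ evenly over its $R$-subsets adds $K'R/k=\eta+2$ to each sum.

Call $\xi$ *$r$-steady* at $A$ if changing at most $r$ ballots never changes $F_\xi(A)$. We claim that there are tables $\xi_1,\dots,\xi_{mn}$ such that at least one is $k$-steady at each profile.

To see this, fix $A$ and draw the entries of $\xi$ independently from the exponential distribution with mean $8k^2$. Changing one ballot alters each value of $H$ by at most $k$, so a winning margin above $2k^2$ ensures $k$-steadiness. For every real $a$,
$$\Pr[\xi(W)>a+2k^2]\ge e^{-1/4}\Pr[\xi(W)>a].$$
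Conditioning on the other entries and summing over $W$ shows that the margin exceeds $2k^2$ with probability at least $e^{-1/4}>3/4$. Some entry exceeds $\eta$ with probability at most $1/4$, and in that event we replace $\xi$ by the zero table. The resulting table is $k$-steady at $A$ with probability greater than $1/2$. Taking $mn$ independent tables and a union bound over the $2^{mn}$ profiles proves the claim.

*The rule.* Identify $C$ with $\mathbb Z_m$. Give each ballot a code in $\mathbb Z_{mn+1}\times\mathbb Z_m^k$ so that:

- ballots of length at least $R$ have code zero;
- every pair $(\tau,\beta)$ in which $\beta$ has at most one nonzero entry is the code of a ballot of length below $R$.

There are at most $km(mn+1)$ such pairs, so this is possible. Let $(\theta,b)$ be the sum of the codes in the profile. Write $\operatorname{dist}(b,W)\le k$ for the number of positions in which $b$ differs from the list of members of $W$ in a fixed order.

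An index $\tau\in\{1,\dots,mn\}$ nominates $W=F_{\xi_\tau}(A)$, and is *valid* if $\xi_\tau$ is $\operatorname{dist}(b,W)$-steady at $A$. The index $0$ is valid if $b$ is the list of an acceptable committee, which it then nominates.

The rule uses index $\theta$ if it is valid, and otherwise the least valid positive index, which exists by the claim. It elects that index's nominee. The rule is anonymous and its outcome is always acceptable.

*Shortness.* Suppose that the rule uses index $\tau$ and elects $W$. Let $|A_i|>R$, so that $A_i$ has code zero.

If $\tau\ne0$ and $r=\operatorname{dist}(b,W)\ge1$, replace $A_i$ by a short ballot with code $(\tau-\theta,\beta)$, where $\beta$ corrects one position of $b$. At the new profile the encoded index is $\tau$, its nominee is still $W$, the distance is $r-1$, and $\xi_\tau$ is $(r-1)$-steady. So $W$ is elected.

If $\tau\ne0$ and $\operatorname{dist}(b,W)=0$, use a short ballot with code $(-\theta,0)$. The encoded index becomes $0$. It is valid because $W=F_{\xi_\tau}(A)$ remains acceptable after one change, so $W$ is elected.

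If $\tau=0$, then $\theta=0$. Put $z=x-e_{A_i}$. By Lemma 2, $W$ is swap-optimal at $z+v$ for some $v$ of mass $K'+1$ supported on its $R$-subsets. Both this mass and the sums in (1) depend on $v$ only through $\sum_Bv_B\mathbf 1_B\in\mathbb R^W$. By Carathéodory's theorem for cones, we may assume that at most $k$ coordinates of $v$ are positive. Some $R$-subset $B$ then has $v_B\ge1$. After replacing $A_i$ by $B$, the sum of the codes is unchanged, and $v-e_B$ witnesses that $W$ is acceptable. So $W$ is again elected.

By Lemma 1(ii), the rule is $R$-short. ∎
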